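# Optimal Exponents for the Size of Approximate Indices for Knapsack OPAC Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A knapsack OPAC query asks for a set of tuples that maximizes one sum subject to upper bounds on $n$ other sums, all values being nonnegative. Guha et al. answer such queries from an index of $O((\log D/\epsilon)^n)$ precomputed sets, where $D$ is the range of the sums and both the profit and the constraints are approximated within $1+\epsilon$. For $N$ tuples and $D=2^{\Theta(N)}$, this bound is $O((N/\epsilon)^n)$.

We show that for fixed $n\ge2$ and every integer $0\le k\le (n-1)/2$,
$$\tilde O\big(N^{\,n-1-k}\,\epsilon^{-n-\lfloor k^2/4\rfloor}\big)$$
sets suffice, whatever $D$ is. Here $\tilde O$ hides powers of $\log(N/\epsilon)$. For each $k$ the exponent of $\epsilon$ is optimal, and the exponent of $N$ cannot go below $\lfloor n/2\rfloor$. This determines all valid bounds of the form $\tilde O(N^a\epsilon^{-b})$. We also show that, up to logarithmic factors, the earlier bound can be improved exactly when $N$ is smaller than $\log^nD$. The index is built with a number of arithmetic operations polynomial in $N/\epsilon$, and has polylogarithmic query time.

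## 1 Introduction

Many requests to a database ask for a set of tuples that is best as a whole under a few budgets. Guha, Gunopulos, Koudas, Srivastava and Vlachos [9] called these OPAC (*optimization under parametric aggregation constraints*) queries. They proposed to precompute a collection of answers, so that every choice of budgets can be served approximately by a lookup.

The cost of this approach is the number of answers stored. Theorem 4 of [9] bounds it by $O((\log D/\epsilon)^n)$, the size of a geometric grid on the space of budgets. The same bound holds for general multiobjective problems, where it is tight [16, 10, 1]. It does not use the fact that answers are assembled from $N$ tuples, nor does it use the tolerance in the profit. Together, these two facts can save a great deal.

**Example 1** A supplier has $n$ resources. For each resource there are $N/n$ possible orders, each of profit 1. They consume $4,4^2,\dots,4^{N/n}$ units of that resource and nothing else. Suppose that the budget for resource $j$ is the total of its $m_j$ smallest orders.

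Relaxing the budgets by a factor $1+\epsilon\le 3/2$ admits no other order. If the full profit is demanded, each vector $(m_1,\dots,m_n)$ therefore needs its own answer, and $\Omega(N^n)$ sets must be stored. If the profit may drop by a factor $1+\epsilon$, we can round each $m_j$ down geometrically, and $O((\log N/\epsilon)^n)$ sets are enough. ■

In this paper we determine how much can be saved on arbitrary relations. Throughout, $n\ge2$ is fixed, values are nonnegative, and profit and constraints are both approximated, as in [9]. Our contributions are the following.

- We prove the bound $\tilde O(N^{n-1-k}\epsilon^{-n-\lfloor k^2/4\rfloor})$ for every integer $0\le k\le(n-1)/2$ (Theorem 2). For $n\ge3$, two factors of $N$ thus disappear from $(N/\epsilon)^n$ with no change in the exponent of $\epsilon$. The largest $k$ brings the exponent of $N$ down to $\lfloor n/2\rfloor$.
- We prove that this tradeoff is optimal. A bound $\tilde O(N^a\epsilon^{-b})$ holds if and only if $a\ge\lfloor n/2\rfloor$ and $ra+b\ge(r+1)(n-r)$ for $r=0,\dots,n-1$ (Theorem 6).
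- We show that one factor $\log D$ in the bound of [9] can be replaced by $N^{1/n}\log N$ (Theorem 3). When $N\ge\log^nD$, only logarithmic factors can be saved (Theorem 4).
- We build an index that meets all these upper bounds at once, up to a logarithmic factor, with $(N/\epsilon)^{O(n)}$ arithmetic operations (Theorem 1). Its size also stays within the bound of [9].

Table 1 lists the first cases.

| $n$ | Grid bound for $D=2^{\Theta(N)}$ | This paper, for any $D$ |
|---|---|---|
| 2 | $N^2\epsilon^{-2}$ | $N\epsilon^{-2}$ |
| 3 | $N^3\epsilon^{-3}$ | $N\epsilon^{-3}$ |
| 4 | $N^4\epsilon^{-4}$ | $N^2\epsilon^{-4}$ |
| 5 | $N^5\epsilon^{-5}$ | $\min(N^3\epsilon^{-5},\,N^2\epsilon^{-6})$ |
| 7 | $N^7\epsilon^{-7}$ | $\min(N^5\epsilon^{-7},\,N^4\epsilon^{-8},\,N^3\epsilon^{-9})$ |

Table 1: Number of stored answers, up to powers of $\log(N/\epsilon)$.

Section 2 fixes the notation and Section 3 states the problem. Section 4 describes the index and bounds its size. Section 5 constructs relations that need large indices. Section 6 discusses earlier work, and Section 7 concludes.

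## 2 Definitions

Let $R$ be a relation with at most $N$ tuples, where $N\ge2$. Tuple $i$ has nonnegative *weights* $w_1(i),\dots,w_n(i)$ and a nonnegative *profit* $p(i)$. For $S\subseteq R$, we write $w_j(S)$ and $p(S)$ for the sums over $S$, and $w(S)=(w_1(S),\dots,w_n(S))$. Vectors are compared coordinatewise. The *query* with budget vector $c\geq 0$ asks to maximize $p(S)$ subject to $w(S)\le c$.

The relation has *range* $D\ge2$ if, in each attribute that is not identically zero, the total is at most $D$ times the least positive value. Integer attributes with totals at most $D$, as in [9], are a special case.

We assume $0<\epsilon\le1/2$ and put $L=\log(N/\epsilon)$. Logarithms are binary unless a base is shown. Constants may depend on $n$. The notation $\tilde O$ hides a power of $L$ whose exponent depends only on $n$. It never hides a dependence on $D$.

**Definition 1 (Covering)** For $\rho\ge1$, a set $S'$ *$\rho$-covers* $S$ if $w(S')\le\rho\,w(S)$ and $\rho\,p(S')\ge p(S)$. An *$\epsilon$-Pareto set* is a family of subsets of $R$ such that every subset of $R$ is $(1+\epsilon)$-covered by a member. ■

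Covering factors multiply under composition. We write $g(R,\epsilon)$ for the least size of an $\epsilon$-Pareto set of $R$, and $G(N,\epsilon)$ for its maximum over relations with at most $N$ tuples.

## 3 Problem Statement

**Definition 2 (Accurate Answers)** A set $S'$ is an *$\epsilon$-accurate answer* to the query $c$ if $w(S')\le(1+\epsilon)c$ and $(1+\epsilon)p(S')$ is at least the optimum for $c$. ■

This is the guarantee of [9] with equal tolerances for constraints and profit. For unequal tolerances, one can use the smaller. In [9] each stored set is also an exact optimum for some budget vector. That can be arranged without changing the number of sets, at the price of one exact knapsack computation per set: replace $S'$ by an optimum for the budget $w(S')$.

**Problem 1 (Smallest OPAC Index)** Given $R$ and $\epsilon$, store as few subsets of $R$ as possible, so that an $\epsilon$-accurate answer to any query can be found among them quickly. ■

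As in [9], the *size* of an index is its number of entries, each of which points to one stored set. An $\epsilon$-Pareto set contains an accurate answer to every query. Conversely, the queries $c=w(S)$ show that the sets stored by any index form an $\epsilon$-Pareto set. So the least possible size is $g(R,\epsilon)$.

## 4 Compact Answers to OPAC Queries

We proceed in two steps.

- We first build an index whose size is within a logarithmic factor of $g(R,\epsilon/5)$. This combines known methods, which are credited in Section 6.
- We then bound $g(R,\epsilon)$ for all relations. This is the main part of the paper.

### 4.1 Preprocessing $R$

The procedure *Thin*$(\mathcal G,\rho)$ takes a family $\mathcal G$ of sets and a number $1<\rho\le2$. For each $j$, it sorts the values $w_j(S)$ for $S\in\mathcal G$ and cuts them greedily into runs. A run starts at the least remaining value and includes all values up to $\rho$ times that value. Among sets that lie in the same run for every $j$, it keeps one of largest profit.

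**Observation 1** Every member of $\mathcal G$ is $\rho$-covered by a kept set. The number of kept sets is $O\big((\min(\log D,\,N\log N)/(\rho-1))^n\big)$. ■

Indeed, the starts of successive runs differ by a factor greater than $\rho$. The positive sums lie in a range of ratio $D$, and each lies in $[w_j(i),Nw_j(i)]$ for some tuple $i$.

Algorithm **BuildIndex**$(R,\epsilon)$, with $\beta=1+\epsilon/5$:

1. Start with $\mathcal G=\{\emptyset\}$. For each tuple $i$ in turn, add the sets $S\cup\{i\}$ with $S\in\mathcal G$, and replace $\mathcal G$ by *Thin*$(\mathcal G,1+\epsilon/(10N))$.
2. Repeatedly select the member of $\mathcal G$ that $\beta^2$-covers the most members not yet covered, until all are covered. Let $\mathcal H$ be the selected family.
3. Store $\mathcal F=$ *Thin*$(\mathcal H,\beta)$.

### 4.2 Query Answering

For a query $c$, we return a most profitable $S\in\mathcal F$ with $w(S)\le(1+\epsilon)c$. This is an orthogonal range maximum query on the points $w(S)$. For $K=|\mathcal F|$ points, a range tree [3] uses $O(K\log^{n-1}K)$ words and returns a pointer to the answer in time $O(\log^nK)$. Unlike the lookup in [9], which may return any matching entry, ours selects the most profitable one.

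### 4.3 Correctness and Completeness

**Theorem 1** *BuildIndex* uses $(N/\epsilon)^{O(n)}$ arithmetic operations and comparisons. Its index answers every query $\epsilon$-accurately. Its size is both $O(L\cdot g(R,\epsilon/5))$ and $O((\log D/\epsilon)^n)$.

**Proof:** By Observation 1, $|\mathcal G|=(N/\epsilon)^{O(n)}$ at all times, which gives the operation count. We have $(1+\epsilon/(10N))^N\le\beta$. So, by induction on the tuples, after step 1 every subset of $R$ is $\beta$-covered by a member of $\mathcal G$. Every subset is then $\beta^4$-covered by a member of $\mathcal F$, and $\beta^4<1+\epsilon$. Applying this to an optimum for $c$ proves accuracy.

Take a smallest $(\epsilon/5)$-Pareto set, and replace each member by a member of $\mathcal G$ that $\beta$-covers it. This solves the set cover instance of step 2 with at most $g(R,\epsilon/5)$ sets. The greedy cover is at most $1+\ln|\mathcal G|=O(L)$ times larger than the optimum [11]. The other size bound follows from Observation 1, applied to step 3. ■

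### 4.4 Size in Terms of the Number of Tuples

**Theorem 2** Let $n\ge2$, and let $k$ be an integer with $0\le k\le(n-1)/2$. Then
$$G(N,\epsilon)=\tilde O\big(N^{n-1-k}\,\epsilon^{-n-\lfloor k^2/4\rfloor}\big).$$
For $k\ge1$ and relations of range $D$, the factor $N^{n-1-k}$ can be replaced by $N^k\min(N,\log D)^{n-1-2k}$.

The proof keeps only budget vectors in which no budget can be lowered, even with a little slack in everything else. We count these vectors by giving each a short description. Writing down one budget costs a factor of about $N/\epsilon$, and there are two ways to save a factor $N$. A tuple that matters for two budgets gives the order of magnitude of both. If there are few such tuples, some budgets can instead be recomputed as optima of smaller knapsack problems.

**Normalization.** We may assume that all weights are positive. To see this, let $\mu_j$ be the least positive value of $w_j$, or 1 if there is none, and replace its zeros by $\epsilon\mu_j/(4N)$. A positive sum grows by a factor of at most $1+\epsilon/4$. A zero sum becomes at most $\epsilon\mu_j/4$, so any set that covers it contains no tuple whose original weight $w_j$ is positive. Hence an $(\epsilon/2)$-Pareto set of the new relation is an $\epsilon$-Pareto set of the old one. The value of $\log D$ grows by $O(L)$, which $\tilde O$ absorbs.

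Put $\eta=\epsilon/(CL)$ and $\alpha=1+\eta$, for a large constant $C$ chosen below. For each integer power $\tau$ of $\alpha$, let
$$R_\tau=\{i\in R:\ \eta\tau/N\le p(i)\le2\tau\},\qquad N_\tau=|R_\tau|,\qquad \Lambda_\tau=\min(N_\tau,\log D).$$
We consider only those $\tau$ with $N_\tau\ge1$. A tuple lies in $O(\log(N/\eta)/\eta)$ of these sets, so
$$\sum_\tau N_\tau=\tilde O(N/\epsilon).\tag{1}$$

For a fixed $\tau$, let $\gamma_j(1)<\gamma_j(2)<\dots<\gamma_j(m_j)$ be the powers of $\alpha$ that lie in $\bigcup_{i\in R_\tau}[w_j(i),2Nw_j(i)]$. Put $\gamma_j(0)=0$. The union consists of $N_\tau$ intervals of ratio $2N$, and lies in one interval of ratio $2ND$. Hence
$$m_j=\tilde O(\Lambda_\tau/\epsilon).\tag{2}$$
The total number of binary digits of $m_1,\dots,m_n$ is at most some $T=O(L+\log C)$, independent of $\tau$. We choose $C$ so large that $\alpha^{T+2}\le1+\epsilon$.

**Tight states.** For an integer $x\ge1$, let $\operatorname{low}(x)$ be the largest power of two dividing $x$. Let $x^-=x-\operatorname{low}(x)$, which is $x$ with its last binary one erased.

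**Definition 3 (Tight State)** A *state* is a triple $(\tau,t,x)$, where $t\ge0$ and $0\le x_j\le m_j$ are integers. A *solution* of the state is a set $S\subseteq R_\tau$ with
$$p(S)\ge\alpha^{-t}\tau,\qquad w_j(S)\le\alpha^t\gamma_j(x_j)\quad\text{for all }j.$$
A *move* replaces one $x_j$ by $x_j^-$ and increases $t$ by one. A state is *tight* if it has a solution and no move leads to a state that has a solution. ■

Solutions are nonempty and weights are positive. So in a state with a solution all $x_j\ge1$, and all moves are defined. Erasing binary digits keeps the number of moves logarithmic, which lets us afford some slack at every move.

**Lemma 1** Choose one solution for each tight state with $t\le T$. These sets, together with $\emptyset$, form an $\epsilon$-Pareto set.

**Proof:** The empty set covers all sets of profit zero. For any other $S$, choose $\tau$ with $\alpha\tau\le p(S)<\alpha^2\tau$. No tuple of $S$ has profit above $2\tau$, so $S_0=S\cap R_\tau$ has profit at least $p(S)-\eta\tau\ge\tau$.

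The sum $w_j(S_0)$ lies between its largest term and $N$ times that term. So the least power of $\alpha$ that is at least $w_j(S_0)$ equals $\gamma_j(x_j)$ for some $x_j$. Then $S_0$ is a solution of $(\tau,0,x)$.

Make moves to states with solutions for as long as possible. Each move erases a binary one, so we reach a tight state after at most $T$ moves. Its chosen solution $S'$ has $w(S')\le\alpha^{T+1}w(S)$ and $p(S')\ge\alpha^{-T}\tau\ge\alpha^{-T-2}p(S)$. ■

**Recovering coordinates.** A *class* consists of the tight states with given values of $\tau$, of $t\le T$, and of $\operatorname{low}(x_1),\dots,\operatorname{low}(x_n)$. There are $O(L^{n+1})$ classes for each $\tau$.

Fix a class. Consider a state $x$ in it, with its chosen solution $S$, and write
$$\pi=\alpha^{-t}\tau,\qquad c_j=\alpha^t\gamma_j(x_j),\qquad c_j^-=\alpha^t\gamma_j(x_j^-).$$
Thus $w(S)\le c$ and $p(S)\ge\pi$. Tightness says, for every $j$:

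> **(T)** No $S'\subseteq R_\tau$ has $p(S')\ge\pi/\alpha$, $\;w_j(S')\le\alpha c_j^-$, and $w_f(S')\le\alpha c_f$ for all $f\ne j$.

**Observation 2** Within a class, any number in $(c_j^-,c_j]$ determines $x_j$. ■

This holds because the possible values of $x_j$ are odd multiples of one power of two, so their intervals are disjoint.

**Observation 3** Within a class, any $n-1$ coordinates of $x$ determine the remaining coordinate $x_j$. ■

To see this, minimize $w_j(S')$ over $S'\subseteq R_\tau$ with $p(S')\ge\pi$ and $w_f(S')\le c_f$ for $f\ne j$. The minimum is at most $c_j$ because $S$ qualifies. It exceeds $c_j^-$ by (T).

**Definition 4 (Heavy Tuples)** A tuple $i\in S$ is *heavy in $j$* if $w_j(i)>\eta c_j^-/N$. ■

Any set of tuples whose weights $w_j$ are at most this threshold has total at most $\eta c_j^-$.

**Lemma 2** For each $j$, some tuple of $S$ is heavy in $j$. Given the class and such a tuple, there are $\tilde O(1/\epsilon)$ possibilities for $x_j$.

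**Proof:** By (T), $w_j(S)>\alpha c_j^-\ge\eta c_j^-$, so a heavy tuple $i$ exists. For such a tuple, $w_j(i)\le c_j$ and $c_j^-<Nw_j(i)/\eta$. Thus $(c_j^-,c_j]$ meets the range $[w_j(i),Nw_j(i)/\eta]$.

The possible intervals $(c_j^-,c_j]$ are disjoint, and their right ends are distinct powers of $\alpha$. Of those that meet the range, all but at most one have their right end in it. So there are at most $2+\log_\alpha(N/\eta)$ of them. ■

The next lemma recovers a coordinate while some other coordinates are still unknown.

**Lemma 3** Let $j$ be a coordinate and $F$ a set of other coordinates. For each $f\notin F\cup\{j\}$, let $\theta_f\le\eta c_f^-/N$ be a threshold. Suppose that
$$U=\{i\in R_\tau:\ w_f(i)\le\theta_f\text{ for all }f\notin F\cup\{j\}\}$$
contains every tuple of $S$ that is heavy in $j$. Then there is a *signature* of $|F|+1$ integers in $[0,2/\eta]$ such that $x_j$ can be computed from the class, $j$, $F$, the thresholds, the values $(x_f)_{f\in F}$ and the signature.

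**Proof:** Let $P=S\cap U$. The signature is
$$z_f=\Big\lceil\frac{w_f(P)}{\eta c_f}\Big\rceil\quad(f\in F),\qquad z_0=\Big\lfloor\frac{\min(p(P),\pi)}{\eta\pi/2}\Big\rfloor .$$
Let $\mu$ be the minimum of $w_j(P')$ over all $P'\subseteq U$ with $p(P')\ge z_0\eta\pi/2$ and $w_f(P')\le z_f\eta c_f$ for $f\in F$. This number depends only on the listed data. Since $P$ qualifies, $\mu\le c_j$. By Observation 2, it remains to prove $\mu>c_j^-$.

Suppose that a qualifying $P'$ has $w_j(P')\le c_j^-$. Consider the disjoint union $S'=(S\setminus U)\cup P'$.

- No tuple of $S\setminus U$ is heavy in $j$. So $w_j(S')\le\eta c_j^-+c_j^-=\alpha c_j^-$.
- For $f\in F$, we have $w_f(P')\le w_f(P)+\eta c_f$. So $w_f(S')\le\alpha c_f$.
- For any other $f$, we have $w_f(P')\le N\theta_f\le\eta c_f$. So again $w_f(S')\le\alpha c_f$.
- The profit satisfies $p(S')\ge p(S\setminus U)+\min(p(P),\pi)-\eta\pi/2\ge(1-\eta/2)\pi\ge\pi/\alpha$.

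This contradicts (T). ■

**Lemma 4** The number of states in a class is $\tilde O\big(N_\tau^{k}\Lambda_\tau^{n-1-2k}\,\epsilon^{-(n-1)-\lfloor k^2/4\rfloor}\big)$.

**Proof:** We give each state a record from which $x$ can be recovered, and count the records.

Let $H$ be the graph on the $n$ coordinates in which two coordinates are adjacent if some tuple of $S$ is heavy in both. Take a maximum matching of $H$, and let $m$ be its size. Every record includes $H$, the matching, and the names of all coordinates selected below. These have $O(1)$ possibilities.

To *record an edge* $\{j,f\}$, we write down a tuple heavy in both ends, together with $x_j$ and $x_f$. By Lemma 2, this has $\tilde O(N_\tau\epsilon^{-2})$ possibilities. To *record a coordinate directly*, we write down $x_j$. By (2), this has $\tilde O(\Lambda_\tau/\epsilon)$ possibilities.

*Case 1: $m\ge k$.* Record $k$ matching edges, and record $n-1-2k$ further coordinates directly. Observation 3 gives the last coordinate. The number of records is $\tilde O(N_\tau^k\Lambda_\tau^{n-1-2k}\epsilon^{-(n-1)})$.

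*Case 2: $m<k$.* Put $s=k-m$, and let $Q$ be the set of unmatched coordinates. It is independent in $H$, and $|Q|=n-2m\ge2s+1$.

At most one vertex of $Q$ has degree above $m$. Otherwise two vertices of $Q$ send more than $2m$ edges to the matched vertices, and so at least three edges to the ends of one matching edge. Two of these three edges are disjoint. They could replace that matching edge, contradicting maximality.

*Selecting coordinates.* Let $j_0$ be a vertex of largest degree in $Q$, and put $Q_0=Q$. For $u=0,\dots,s-1$, do the following.

1. Among the tuples of $S$ that are heavy in some coordinate of $Q_u\setminus\{j_u\}$, choose $i_u$ with the largest weight $w_{j_u}$.
2. Let $f_u\in Q_u\setminus\{j_u\}$ be a coordinate in which $i_u$ is heavy.
3. Put $Q_{u+1}=Q_u\setminus\{j_u,f_u\}$, and choose any $j_{u+1}\in Q_{u+1}$.

These choices are possible by Lemma 2 and because $|Q|\ge2s+1$. Since $Q$ is independent, $i_u$ is not heavy in $j_u$. That is,
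$$w_{j_u}(i_u)\le\eta c^-_{j_u}/N.\tag{3}$$
For $v>u$ we have $j_v\in Q_u\setminus\{j_u\}$. So the choice of $i_u$ gives
$$w_{j_u}(i)\le w_{j_u}(i_u)\quad\text{for every }i\in S\text{ heavy in }j_v\text{ with }v>u.\tag{4}$$
The tuple $i_u$ thus has two uses. It locates $x_{f_u}$, and it supplies a threshold for the unknown coordinate $j_u$.

*The record.* Record the $m$ matching edges. Record the pairs $(i_u,x_{f_u})$ for $u<s$. By Lemma 2, each pair has $\tilde O(N_\tau/\epsilon)$ possibilities. Record directly the $n-1-2k$ coordinates in $Q_s\setminus\{j_s\}$. Only the coordinates $j_0,\dots,j_s$ are now missing.

For each $v=1,\dots,s$, apply Lemma 3 with $j=j_v$ and with $F$ the set of neighbors of $j_v$. These neighbors are all matched, and $|F|\le m$. Use the thresholds
$$\theta_{j_u}=w_{j_u}(i_u)\quad(u<v),\qquad \theta_f=\eta c_f^-/N\quad(f\notin F\cup\{j_0,\dots,j_v\}).$$
They are admissible by (3). A tuple of $S$ that is heavy in $j_v$ meets the thresholds of the first kind by (4). It meets those of the second kind because $f$ is not adjacent to $j_v$. So the lemma applies, and we add its signature to the record.

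*Recovery.* We recover $x_{j_s},x_{j_{s-1}},\dots,x_{j_1}$ in this order. When we come to $j_v$, all coordinates outside $\{j_0,\dots,j_v\}$ are known, and so are the tuples $i_u$. These give all the data that Lemma 3 requires. Finally, Observation 3 gives $x_{j_0}$.

*Counting.* The number of records is
$$\tilde O\Big((N_\tau\epsilon^{-2})^m\,(N_\tau/\epsilon)^s\,(\Lambda_\tau/\epsilon)^{n-1-2k}\,\epsilon^{-(m+1)s}\Big)=\tilde O\big(N_\tau^k\Lambda_\tau^{n-1-2k}\epsilon^{-(n-1)-ms}\big).$$
Since $m+s=k$, we have $ms\le\lfloor k^2/4\rfloor$. ■

**Proof of Theorem 2:** By Lemmas 1 and 4,
$$g(R,\epsilon)\le 1+\tilde O\Big(\epsilon^{-(n-1)-\lfloor k^2/4\rfloor}\sum_\tau N_\tau^k\Lambda_\tau^{n-1-2k}\Big).$$
We have $\Lambda_\tau\le N_\tau$ and $n-1-k\ge1$. So each term of the sum is at most $N_\tau N^{n-2-k}$. If $k\ge1$, it is also at most $N_\tau N^{k-1}\min(N,\log D)^{n-1-2k}$. Both claims now follow from (1). ■

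### 4.5 Size for a Moderate Range

The following bound improves on the grid even when $N$ is nearly as large as $\log^nD$.

**Theorem 3** Every relation of range $D$ satisfies $g(R,\epsilon)=O\big(\epsilon^{-n}N^{1/n}\log N\,\log^{n-1}D\big)$.

**Proof:** Label each set by the numbers $\lfloor\log_{1+\epsilon}(\cdot)\rfloor$ of its $n$ weights and its profit, using $-\infty$ for zero. One label dominates another if its weight components are no larger and its profit component is no smaller. Keep one set for each label that no other label dominates. The kept sets form an $\epsilon$-Pareto set.

Each component takes $O(\log D/\epsilon)$ values, and any $n$ components of a kept label determine the last one. So there are $O((\log D/\epsilon)^n)$ kept sets, which proves the theorem if $N>\log^nD$.

Otherwise, put $\rho=(\log D)/N^{1/n}\ge1$. At most one kept set has profit zero. For any other kept set $S$, let $i_S$ be a most profitable tuple in it, so that $p(i_S)\le p(S)\le Np(i_S)$.

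Suppose first that $w(S)\le2^\rho w(i_S)$. Given $i_S$, the profit component has $O(\log N/\epsilon)$ possible values, and each weight component has $O(\rho/\epsilon)$. Using the profit and $n-1$ weights, we get $O(N\rho^{n-1}\epsilon^{-n}\log N)$ such sets.

For each remaining set, choose $j$ with $w_j(S)>2^\rho w_j(i_S)$. Group these sets by $j$, by the other $n-1$ weight components, and by $\lfloor(\log w_j(S))/\rho\rfloor$. There are $O((\log D/\epsilon)^{n-1}(\log D)/\rho)$ groups.

If $S$ and $S'$ are in one group, then $w_j(S')>2^{-\rho}w_j(S)>w_j(i_S)$. So no weight component of the set $\{i_S\}$ exceeds that of $S'$. As the label of $S'$ is undominated, $p(S')\ge p(i_S)/(1+\epsilon)\ge p(S)/(2N)$. The profit components within a group are distinct, so a group has $O(\log N/\epsilon)$ members.

With our choice of $\rho$, both counts are within the stated bound. ■

## 5 Worst-Case Evaluation

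We evaluate the upper bounds on two families of relations. Each has many *target* sets, no two of which are $(1+\epsilon)$-covered by the same set. Every index then needs one entry per target. Both families have integer values and range $2^{O(N)}$.

### 5.1 Relations with separated scales

**Theorem 4** Let $\epsilon\le1/(4n(n+1))$ and $\lambda=\log(1/\epsilon)$. There is a constant $C'$, depending only on $n$, such that the following hold whenever $N\ge C'\lambda$.

(a) $G(N,\epsilon)=\Omega\big((N/\lambda)^{\lfloor n/2\rfloor}\epsilon^{-n}\big)$.

(b) If $\log D\ge C'\lambda$, some relation with at most $N$ tuples and range $D$ has $g(R,\epsilon)=\Omega\big(\min(N/\lambda,\,(\log D/\lambda)^n)\,\epsilon^{-n}\big)$.

**Proof:** Let $M=2^\ell\geq 2$ be the largest power of two with $2n(n+1)M\epsilon\le1$, and let $B=8n^2(n+1)M$. Partition the coordinates into blocks. Give each block $J$ a finite set $\Sigma_J$ of *scales*, which are vectors $\sigma\in\mathbb Z_{\ge0}^J$. Write $|\sigma|$ for the sum of the entries.

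For each block $J$, each $\sigma\in\Sigma_J$, each $j\in J$ and each $0\le u<\ell$, create a tuple. Its weight is $2^{u+1}B^{\sigma_j}$ in coordinate $j$, is $2^uB^{\sigma_f}$ in each other $f\in J$, and is zero outside $J$. Its profit is $(|J|+1)2^uB^{|\sigma|}$.

A target is given by one scale for each block, all with the same sum $t$, and by a vector $y\in\{1,\dots,M-1\}^n$. Write $\sigma_1,\dots,\sigma_n$ for the entries of the chosen scales. For each $j$, the target $S$ takes the tuples of the chosen scale that correspond to the binary ones of $y_j$. Then
$$w_f(S)=B^{\sigma_f}z_f,\qquad p(S)=B^t\sum_fz_f,\qquad\text{where } z_f=y_f+\sum_{j\in J}y_j\ \text{ for }f\in J.$$
Here $1\le z_f<(n+1)M$, and $z$ determines $y$.

Let $S'$ be a set that $(1+\epsilon)$-covers $S$. Then $w_f(S')<B^{\sigma_f}(z_f+1)\le B^{\sigma_f+1}$. So each tuple of $S'$ has a scale that is coordinatewise at most the chosen scale of its block. The tuples of exactly the chosen scales contribute weights $B^{\sigma_f}z'_f$, with integers $z'_f\le z_f$, and profit $B^t\sum_fz'_f$. All tuples of smaller scales together have profit at most
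$$n(n+1)M\,B^t\big((1-1/B)^{-n}-1\big)\le2n^2(n+1)MB^{t-1}=B^t/4.$$
Also $p(S')\ge p(S)-\epsilon p(S)\ge p(S)-B^t/2$. Hence $\sum z'_f\ge\sum z_f-3/4$, which forces $z'=z$.

It follows that the leading digit of $w_f(S')$ in base $B$ is $z_f$, in position $\sigma_f$. So $S'$ determines the target.

For (a), pair up the coordinates, and give each pair the scales $(u,A-1-u)$ for $0\le u<A$. If $n$ is odd, the last coordinate forms a block with the single scale $A-1$. There are at most $n\ell A$ tuples and $A^{\lfloor n/2\rfloor}(M-1)^n$ targets. Take $A=\lfloor N/(n\ell)\rfloor$.

For (b), use one block with the scales $\{0,\dots,A-1\}^n$. There are $n\ell A^n$ tuples and $A^n(M-1)^n$ targets, and the range is $2^{O(A\ell)}$. Take $A$ as large as $N$ and $D$ permit. ■

**Corollary 1** Under the assumptions of Theorem 4(b), for $n=2$ and $n=3$ the worst-case index size is $\min(N,\log^nD)\,\epsilon^{-n}$, up to powers of $L$. Under those of Theorem 4(a), for $n=4$ we have $G(N,\epsilon)=N^2\epsilon^{-4}$, up to powers of $L$. ■

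The upper bounds here come from Theorems 1 and 2. The cases $n=2,3$ are the ones implemented in [9].

### 5.2 Relations with shared attributes

The next family accounts for the term $\lfloor k^2/4\rfloor$. It has $r$ attributes shared by $n-r$ groups of tuples, and one private attribute for each group.

**Theorem 5** Let $1\le r\le n-1$ and $M=2^\ell\ge2$. There are a relation $R$ with $O(M^r\ell)$ tuples and an $\epsilon$ with $M\le 1/\epsilon=O(M\ell^{\,n+1})$ such that $g(R,\epsilon)\ge M^{(r+1)(n-r)}$.

**Proof:** Put $q=n-r$, and define
$$E=q\ell+1,\qquad K=(r+1)q\ell M,\qquad B=4M,\qquad \epsilon=\frac1{4q\ell KE^q}.$$
Group $h\in\{1,\dots,q\}$ has the *tag* $W_h=E^q+E^{h-1}$.

Each tuple has a *rank* $\sigma\in\{0,\dots,M^r-1\}$, with digits $d_0,\dots,d_{r-1}$ in base $M$, of which $d_0$ is the most significant. It has one more number $d_r$. For each group and rank, create $2\ell$ tuples: one for each $d_r\in\{1,2,4,\dots,M/2\}$, and $\ell$ with $d_r=0$. A tuple of group $h$ has the attributes
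$$w_1=KW_h+d_1,\qquad w_f=d_f\ \ (2\le f\le r),\qquad w_{r+h}=B^\sigma(1+d_r),$$
$$p=KW_h+d_0+d_1+\dots+d_r.$$
Its other weights are zero.

A target $S$ is given by a rank $\sigma_h$ and a number $y_h\in\{0,\dots,M-1\}$ for each group. It takes exactly $\ell$ tuples of group $h$ and rank $\sigma_h$, with values $d_r$ that sum to $y_h$. There are $M^{(r+1)q}$ targets.

Let $S'$ be a set that $(1+\epsilon)$-covers $S$. The integers $p(S),w_1(S),\dots,w_r(S)$ are less than $1/\epsilon$, so
$$p(S')\ge p(S),\qquad w_f(S')\le w_f(S)\quad(1\le f\le r).\tag{5}$$
We write $W(\cdot)$ and $d_f(\cdot)$ for sums of tags and digits over a set. On any set of at most $q\ell$ tuples, the total of $d_0+\dots+d_r$ is less than $K$.

*The set $S'$ has $\ell$ tuples in each group.* By (5), $KW(S')\le w_1(S)<K(W(S)+1)$. So $W(S')\le W(S)<(q\ell+1)E^q$, and therefore $|S'|\le q\ell$. Now $KW(S)\le p(S')<K(W(S')+1)$, which gives $W(S')=W(S)$. The numbers of tuples in the groups are the last $q$ digits of this sum in base $E$, so they all equal $\ell$.

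*The ranks agree.* We have $(1+\epsilon)B^{\sigma_h}(\ell+y_h)<B^{\sigma_h+1}$. So every tuple of $S'$ in group $h$ has rank at most $\sigma_h$. Comparing leading digits gives $d_0(S')\le d_0(S)$. The weight inequalities in (5) give $d_f(S')\le d_f(S)$ for $1\le f\le r$. By the profit inequality, all $r+1$ of these are equalities.

A rank is a linear function of its digits, so $S'$ and $S$ have the same total rank. Hence every tuple of $S'$ in group $h$ has rank exactly $\sigma_h$.

*The numbers $y_h$ agree.* Let $y'_h$ be the sum of $d_r$ over the tuples of $S'$ in group $h$. The private attribute gives $\ell+y'_h\le(1+\epsilon)(\ell+y_h)$, and so $y'_h\le y_h$. Since $d_r(S')=d_r(S)$, we get $y'_h=y_h$ for all $h$.

Thus $S'$ determines the target. ■

### 5.3 Comparing the bounds

**Theorem 6** Let $n\ge2$, and let $a,b$ be real numbers. The bound $G(N,\epsilon)=\tilde O(N^a\epsilon^{-b})$ holds for all $N$ and $\epsilon$ if and only if
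$$a\ge\lfloor n/2\rfloor\qquad\text{and}\qquad ra+b\ge(r+1)(n-r)\quad\text{for }r=0,\dots,n-1.$$
In particular, for $a=n-1-k$ with $k$ as in Theorem 2, the least possible $b$ is $n+\lfloor k^2/4\rfloor$.

**Proof:** Suppose that the bound holds. Theorem 4(a), with $\epsilon$ fixed and $N\to\infty$, gives $a\ge\lfloor n/2\rfloor$. With $N=\lceil C'\lambda\rceil$ and $\epsilon\to0$, it gives $b\ge n$, which is the condition for $r=0$. In Theorem 5 we have $N=M^{r+o(1)}$ and $1/\epsilon=M^{1+o(1)}$. Letting $M\to\infty$ gives the conditions for $r\ge1$.

For the converse, put $\kappa=n-1-a$. The conditions become $\kappa\le\lfloor(n-1)/2\rfloor$ and
$$b\ge n+r(\kappa-r)\qquad(0\le r\le n-1).\tag{6}$$
If $\kappa\le0$, apply Theorem 2 with $k=0$.

Otherwise, let $k=\lceil\kappa\rceil$ and $r=\lfloor k/2\rfloor$. Then $r(k-r)=\lfloor k^2/4\rfloor$ and $r(k-1-r)=\lfloor(k-1)^2/4\rfloor$. Take the weighted geometric mean of the bounds of Theorem 2 for $k-1$ and $k$, with weights $k-\kappa$ and $1-k+\kappa$. It is $\tilde O(N^a\epsilon^{-n-r(\kappa-r)})$, which suffices by (6).

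Finally, for $\kappa=k$ the largest right-hand side in (6) is $n+\lfloor k^2/4\rfloor$. ■

## 6 Related Work

OPAC queries and their indices are due to Guha et al. [9], who built on the $\epsilon$-Pareto sets of Papadimitriou and Yannakakis [16]. Herzel et al. [10] and Bazgan et al. [1] later obtained sets that are exact in some objectives. For our $n+1$ objectives their size bound is still $O((\log D/\epsilon)^n)$. The variant $O((N\log N/\epsilon)^n)$ in Observation 1 is an elementary consequence of the same grid argument. We know of no earlier worst-case bound for knapsack that is smaller than these two. Example 1 shows that, for unrestricted $D$, the exponent $n$ of $N$ cannot be lowered if the profit must be exact.

The thinned dynamic program in *BuildIndex* is the standard method for multiobjective knapsack [8, 2]. Shrinking a fine approximation by greedy set cover is due to Vassilvitskii and Yannakakis [17], Koltun and Papadimitriou [14], and Diakonikolas and Yannakakis [7]. These papers compare their output with the smallest Pareto approximation of the given instance. We bound that smallest size. Recent knapsack approximation schemes [5, 6] address the running time for a single budget vector.

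The exponent $\lfloor n/2\rfloor$ is familiar from the complexity of a union of $N$ orthants [4, 12], which has been used to describe search regions in multiobjective optimization [13]. That theory suggested our pairing of coordinates, and the staircases in Theorem 4(a) come from its standard extremal example. It does not directly bound Pareto sets, because here the points are sums of tuples and several tuples can share a budget. Counting Pareto optima by reconstructing them from short records is an idea used in smoothed analysis, notably by Moitra and O'Donnell [15].

## 7 Conclusions

For knapsack OPAC queries with a fixed number $n\geq 2$ of constraints, we determined all bounds of the form $\tilde O(N^a\epsilon^{-b})$ on the size of an approximate index. The least exponent of $N$ is $\lfloor n/2\rfloor$. For $n\ge3$, the least exponent compatible with the factor $\epsilon^{-n}$ is $n-2$. For two and three constraints, we also determined the dependence on the range $D$, up to logarithmic factors.

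Some questions remain open. For $n\ge5$, Theorem 6 does not give the order of $G(N,\epsilon)$ at every individual pair $(N,\epsilon)$. For $n\ge4$, we do not know the exact joint dependence on $N$ and $D$. Our results are asymptotic, and we have not tried to minimize the powers of $\log(N/\epsilon)$.
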